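# A Dichotomy for Exact MAP Inference in Lifted Pairwise Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifted graphical model stands for a whole family of ground models, all of which share one lifted linear programming (LP) relaxation of MAP inference. We determine when exact MAP inference is tractable on such a family, for every fixed lifted pairwise Markov random field with finite label sets and finite rational potentials. The family consists of all ground models whose variable and factor orbits, under a group of automorphisms, are described by the lifted model. If the lifted LP has an integral optimum, this optimum gives a MAP assignment of every member. Otherwise, exact MAP inference on the family is NP-hard, even if generators of the group are part of the input. Thus, unless P = NP, no method, branch-and-bound included, solves a whole family in polynomial time unless the lifted LP is already tight on it. The proof turns an arbitrary gap in the lifted LP into a symmetric gadget, and hides a Boolean formula in the way copies of this gadget are glued together.

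## 1 INTRODUCTION

Lifted inference groups indistinguishable variables and factors of a Markov random field (MRF) and computes with the groups. This works particularly well for the LP relaxation of MAP inference (MAP-LP). The relaxation can be lifted using equitable partitions [14] or the orbits of an automorphism group [5]. Mladenov, Globerson and Kersting [15] observed that, after rescaling the weights, MRFs of very different sizes share the same lifted MAP-LP. One may therefore solve a small member of this family in place of a large one. They proposed extending this view to marginal inference and to branch-and-bound MAP inference. For concave free energies, the first extension was carried out in [16].

The second extension raises a basic question: *for which lifted models can exact MAP inference be done efficiently on the whole family?* One case is easy. If the lifted LP has an integral optimum, there is nothing to branch on. One would hope for more. When the lifted model is fixed, even a huge ground model has only a constant number of orbits, and a solver that knows the symmetry group might prune most of its search.

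Earlier results do not settle the question. Sarkhel et al. [19] give sufficient conditions for exact lifted MAP inference in Markov logic networks. Jaeger [11] and Beame et al. [3] show that particular relational languages or sentences are hard, under assumptions about exponential time or unary counting classes. Hardness results for circulant graphs [7] allow the number of edge orbits to grow. The closest classification is due to Thapper and Živný [20]: a finite set of finite-valued potentials is either always solved by the basic LP relaxation, or NP-hard. Their reductions choose the graph and the weights freely. A lifted model fixes the total weight of each potential and requires all its occurrences to be symmetric to one another. In particular, it leaves no room for extra orbits of auxiliary variables.

We answer the question for all pairwise models with finite potentials. There are two contributions. **(1)** We prove that the easy case is the only one: without an integral optimum of the lifted LP, exact MAP inference on the family is NP-hard. **(2)** We give a method for proving hardness at a prescribed orbit structure that needs no knowledge of the potentials beyond this gap. The result concerns exact optimization over all ground models with the given orbit structure. It does not assert hardness of approximation, or hardness for the groundings of a particular relational template.

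Several ingredients have known origins, credited where they are used. The overall plan of converting a solution of a relaxation into a test for coordinate functions comes from hardness of approximation [12, 17]. We use neither the PCP theorem nor any unproved conjecture.

Section 2 fixes the setting. Section 3 states the dichotomy and derives it from two propositions, which are proved in Sections 4 and 5. Section 6 gives examples.

## 2 BACKGROUND

We first define lifted models and their LPs, and then bring them into a convenient form.

**Lifted Models and Their Families.** We record the total weight of each class of factors, as in the reparametrization of [15].

**Definition 1 (Lifted and ground models).** *A lifted model $\mathcal M$ has finitely many supervariables and superfactors. A supervariable $P$ has a finite label set $D_P$ and a potential $\theta_P:D_P\to\mathbb Q$. A superfactor $Q$ has an ordered pair of ends $(P,P')$, possibly equal, and a potential $\theta_Q:D_P\times D_{P'}\to\mathbb Q$.*

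*A ground model of $\mathcal M$ consists of a finite set of variables and a group $\Gamma$ permuting it, with one orbit for each $P$. For each $Q$ it has one $\Gamma$-orbit of ordered pairs of distinct variables from $P\times P'$. The score of an assignment $x$ is*
$$\sum_P\frac1{|P|}\sum_{i\in P}\theta_P(x_i)+\sum_Q\frac1{|Q|}\sum_{(i,j)\in Q}\theta_Q(x_i,x_j).$$

Two factors may join the same two variables, and $\Gamma$ need not be the full automorphism group. MAP inference asks for an assignment of maximum score.

**The Lifted MAP-LP.** LMAP-LP$(\mathcal M)$ maximizes $\sum_P\langle\theta_P,\mu_P\rangle+\sum_Q\langle\theta_Q,\mu_Q\rangle$ over distributions $\mu_P$ and $\mu_Q$, where $\mu_Q$ has marginals $\mu_P$ and $\mu_{P'}$. A solution is *integral* if all these distributions are point masses. For Ising models this is the LP of [15, Prop. 4].

**Merging the Supervariables.** Suppose there is at least one superfactor. Put $D=\prod_PD_P$ and $\varphi_Q(a,b)=\theta_Q(a_P,b_{P'})$, and add $\sum_P\theta_P(a_P)$ to one of the $\varphi_Q$.

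A *network* is a finite vertex set with a nonempty set of arcs for each $Q$. It is *transitive* if some group acts transitively on the vertices and on each arc set. The score of a labeling $f$ by elements of $D$ is the sum over $Q$ of the average of $\varphi_Q(f(y),f(y'))$ over the $Q$-arcs $(y,y')$. A loop-free transitive network yields a ground model of $\mathcal M$ with the same scores: take variables $(P,y)$ and factors $((P,y),(P',y'))$.

*Beliefs* $(\mu,\nu)$ consist of a distribution $\mu$ on $D$ and distributions $\nu_Q$ on $D^2$ with both marginals equal to $\mu$. Their *value* is $\sum_Q\langle\varphi_Q,\nu_Q\rangle$. A solution of the lifted LP gives beliefs of the same value: take $\mu=\bigotimes_P\mu_P$, and in $\nu_Q$ draw all unused components independently. So if the lifted LP has no integral optimum, then
$$\max_{(\mu,\nu)}\ \sum_Q\langle\varphi_Q,\nu_Q\rangle\ >\ \max_{a\in D}\ \sum_Q\varphi_Q(a,a).\tag{1}$$

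**Two Standard Facts.** First, a sum of $j$ nonconstant vector-valued functions of separate arguments takes at least $j+1$ values.

Second, consider the permutation representation of $S_n$ on words of length $n$ over an alphabet $A$ with prescribed letter counts. Its irreducible constituents are Specht modules $S^\lambda$, where the partition $\lambda$ has at most $|A|$ parts. The module $S^\lambda$ contains a nonzero vector fixed by all permutations of the last $\lambda_1$ positions. It also contains a nonzero vector negated by each of $(1\,2),(3\,4),\dots,(2\lambda_2-1\ \,2\lambda_2)$. See [18, Ch. 2].

## 3 THE DICHOTOMY

**Theorem 2 (Dichotomy).** *Let $\mathcal M$ be a fixed lifted model as in Def. 1.*

**(a)** *If LMAP-LP$(\mathcal M)$ has an integral optimum, then giving each variable the label of its supervariable is a MAP assignment of every ground model of $\mathcal M$.*

**(b)** *Otherwise there is a rational number $s_{\mathcal M}$ for which the following problem is NP-complete: given a ground model of $\mathcal M$ and generators of its group $\Gamma$, decide whether some assignment has score at least $s_{\mathcal M}$.*

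The proof of (b) has two independent halves, which meet in the following notion. For an $n$-tuple $E$ and $\tau\in S_n$, write $E\tau$ for the tuple with entries $(E\tau)_j=E_{\tau(j)}$.

**Definition 3 (Frames and pointers).** *A frame system is a finite set $\mathcal F$ of $n$-tuples of points, called frames, that is closed under $E\mapsto E\tau$. For $a\ne b$, two frames are $ab$-neighbors if they agree outside positions $a$ and $b$. A coloring is a map from the points to $[n]$ that gives the entries of each frame distinct colors. A pointer is a map $p:\mathcal F\to[n]$ such that*

- *$p(E\tau)=\tau^{-1}(p(E))$, and*
- *for $ab$-neighbors $E,E'$, either $p(E)=p(E')$ or both lie in $\{a,b\}$.*

Our gadgets are *slices*. Let $(\mu,\nu)$ be beliefs supported on $A\subseteq D$ such that all $n\nu_Q$ are integral. The vertices of the slice are the words $x\in A^n$ with empirical distribution $\mu$. Its $Q$-arcs are the pairs with joint empirical distribution $\nu_Q$. This network is transitive under $S_n$.

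**Proposition 4 (Gadget).** *Assume (1). There is a loop-free slice $B$ with $n\ge4$, and a position $p(f)\in[n]$ for each optimal labeling $f$ of $B$, such that for optimal $f,f'$:*

**(a)** *If $f'(x\tau)=f(x)$ for all $x$, then $p(f')=\tau^{-1}(p(f))$.*

**(b)** *If $f$ and $f'$ agree on $\{x:x_a=x_b\}$, then $p(f)=p(f')$ or both lie in $\{a,b\}$.*

*Moreover, some loop-free transitive network has a smaller optimum than $B$.*

**Proposition 5 (Hard frame systems).** *For every fixed $n\ge4$, a polynomial-time algorithm turns a Boolean formula $\psi$ into a frame system, together with generators of a group that permutes the points and is transitive on the frames. If $\psi$ is satisfiable, the system has a coloring. Otherwise it has no pointer.*

*Proof of Thm. 2.* For (a), take any ground assignment. Its empirical label distributions on the orbits form a feasible solution of the lifted LP, with value equal to its score. An integral optimum attains this upper bound in every ground model.

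For (b), membership in NP is clear. Take $B$ from Prop. 4 and let $s_{\mathcal M}$ be its optimum. Given $\psi$, compute $\mathcal F$ and its group $\Gamma$ by Prop. 5. Take a copy of $B$ for each frame $E$, with vertices $(E,x)$, and identify

- $(E,x)$ with $(E\tau,x\tau)$, for all $\tau$;
- $(E,x)$ with $(E',x)$, whenever $E,E'$ are $ab$-neighbors and $x_a=x_b$.

Let $Y$ be the resulting network, whose $Q$-arcs are the images of those of the copies. The group $\Gamma$ acts on $Y$ through $E$. It is transitive on frames, and $S_n$ is transitive on the vertices and on each arc set of $B$. By the first identification, $Y$ is therefore transitive under $\Gamma$.

In particular, all $Q$-arcs of $Y$ have equally many preimages. So the score of a labeling of $Y$ is the average score of its restrictions $f_E$ to the copies. It reaches $s_{\mathcal M}$ exactly when every $f_E$ is optimal. In that case $E\mapsto p(f_E)$ is a pointer, and $\psi$ is satisfiable.

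Conversely, let $\chi$ be a coloring, and let $\chi_E$ be the permutation $j\mapsto\chi(E_j)$. For $ab$-neighbors, $\chi_{E'}$ equals $\chi_E$ or $\chi_E\circ(a\,b)$. Hence $(E,x)\mapsto x\chi_E^{-1}$ respects both identifications. It maps every copy isomorphically onto $B$. Composing it with an optimal labeling of $B$ gives score $s_{\mathcal M}$.

This map also shows that $Y$ is loop-free when $\psi$ is satisfiable. The reduction outputs the ground model of $Y$ if $Y$ is loop-free. Otherwise it outputs that of the fixed network with smaller optimum from Prop. 4. □

## 4 FROM AN LP GAP TO A GADGET

We now assume (1) and prove Prop. 4. The idea is to optimize over beliefs whose correlations obey a bound that survives taking products. At a suitable bound, every nearly optimal labeling of a product has a statistic that is an affine function of a few coordinates. We then select one of these coordinates canonically and transfer the result to slices.

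**A Correlation Threshold.** A *source* is a triple $\omega=(\mu,\nu,N)$. Here $(\mu,\nu)$ are beliefs and $N$ is a symmetric matrix with
$$0\preceq N\preceq\Delta:=\operatorname{diag}(\mu),\qquad N\mathbf 1=0.$$
Put $C_Q=\nu_Q-\Delta+N$. For $g,h\in\mathbb R^D$ define
$$\Lambda^\rho_Q(\omega)(g,h)=\rho\,g^TNg+\rho\,h^TNh-2\,g^TC_Qh.$$
The source is *$\rho$-admissible* if all these quadratic forms are positive semidefinite. Let $v(\rho)$ be the largest value of a $\rho$-admissible source.

For $N=N_\mu:=\Delta-\mu\mu^T$, admissibility says that each $\nu_Q$ has maximal correlation at most $\rho$. That condition is known to survive products [21]. We leave $N$ free because $\Lambda_Q^\rho$ is then linear in $\omega$, so the admissible sources form a compact convex set.

For a given $\rho$, call an admissible source *optimal* if its value is $v(\rho)$. Call $(g,h)$ *tight* if there is a $Q$ such that $\Lambda_Q^\rho(\omega)(g,h)=0$ for every optimal $\omega$. Let $G$ be a vector-valued function on $D$ whose coordinates form a basis for the span of all functions occurring in tight pairs.

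**Lemma 6.** *There is $\rho\in(0,1)$ with $v(\rho)>v(0)$ such that $G$ is nonconstant on the support of every optimal source.*

*Proof.* All beliefs are $1$-admissible with $N=N_\mu$, so $v(1)$ is the left side of (1). In a $0$-admissible source, every $\nu_Q$ equals the positive semidefinite matrix $\Delta-N$. This matrix has a positive diagonal entry, so the beliefs are a mixture in which a constant label has positive weight. By (1), $v(0)<v(1)$.

The product source $\omega^\mu=(\mu,\mu\mu^T,N_\mu)$ has $C_Q=0$, and every source satisfies $N\preceq N_\mu$. So if $\omega$ is $\rho$-admissible, then $(1-\eta)\omega+\eta\omega^\mu$ is $(1-\eta)\rho$-admissible. Hence the nondecreasing function $v$ is locally Lipschitz on $(0,1]$. It is continuous at $0$ by compactness. We can therefore choose $\rho\in(0,1)$ with $v'(\rho)>0$.

The forms ignore additive constants, so we regard them as forms on $(\mathbb R^D/\mathbb R\mathbf 1)^2$. For $r>0$, the forms $\Lambda^r_Q$ of the uniform product source are positive definite. This is Slater's condition, so there are multipliers $Z_Q^r\succeq0$ with
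$$\operatorname{value}(\omega)+\sum_Q\langle Z^r_Q,\Lambda^r_Q(\omega)\rangle\le v(r)\qquad\text{for all sources }\omega.$$
Inserting the uniform product source shows that the multipliers stay bounded as $r\uparrow\rho$. Let $(Z_Q)$ be a limit point. For a source $\omega$ that is optimal at $\rho$, the inequality reads
$$\sum_Q\langle Z_Q^r,\Lambda_Q^\rho(\omega)\rangle+\big(v(\rho)-v(r)\big)\le(\rho-r)\sum_Q\langle Z_Q^r,N\oplus N\rangle.$$
Both terms on the left are nonnegative. In the limit,
$$\sum_Q\langle Z_Q,\Lambda_Q^\rho(\omega)\rangle=0,\qquad\sum_Q\langle Z_Q,N\oplus N\rangle\ge v'(\rho)>0.$$
Write each $Z_Q$ as a sum of rank-one matrices given by pairs $(g,h)$. By the first equation these pairs are tight. By the second, one of them has $g^TNg+h^TNh>0$. Since $N\preceq N_\mu$, one of $g,h$ has positive variance under $\mu$. □

From now on we fix this $\rho$, drop it from the notation, and write $v=v(\rho)$. Choose $\omega^*$ in the relative interior of the set of optimal sources. For every optimal $\omega$,
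$$\omega^*=\epsilon\,\omega+(1-\epsilon)\,\omega'\qquad\text{for some }\epsilon\in(0,1)\text{ and some optimal }\omega'.\tag{2}$$
Join two labels in the support of $\mu^*$ if some $\nu_Q^*$ gives their pair positive mass. We call the connected components of this graph simply *components*.

Let $A$ be a component and $\omega$ an optimal source. By (2), no $\nu_Q$ has mass between $A$ and its complement. Hence $\Lambda_Q(\omega)(\mathbf 1_A,\mathbf 1_A)=2(\rho-1)\mathbf 1_A^TN\mathbf 1_A$, which forces $N\mathbf 1_A=0$. It follows that $(\mathbf 1_A,\mathbf 1_A)$ is tight, so $G(a)$ determines whether $a\in A$. It also follows that the restriction of $\omega$ to $A$ is a nonnegative multiple of an admissible source.

Put $X_A=G(A)$, and let $\omega_A$ be the normalized restriction of $\omega^*$ to $A$. The values of the $\omega_A$ average to $v$, so all of them are optimal. We need two more properties.

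- **(i)** A pair of functions on $A$ in the kernel of $\Lambda_Q(\omega_A)$ is tight when extended by zero. This follows from (2).
- **(ii)** On $A$, the matrix $N$ of $\omega_A$ annihilates only constants. Indeed, $Ng=0$ implies $g^TC_Qg=0$ by admissibility. Then $0=g^T(\Delta-\nu_Q)g=\frac12\mathbb E_{\nu_Q}(g(a)-g(b))^2$ for every $Q$.

**Products of Sources.** Let $\omega_1,\dots,\omega_n$ be admissible sources, and let $f$ be a randomized map from the product of their supports to $D$. Draw $(x,y)$ from the product of their $Q$-beliefs and apply $f$ to each side with independent randomness. The resulting laws are beliefs on $D$. We call their value the *value of $f$*. It is affine in each $\omega_c$.

**Lemma 7.** *These beliefs extend to an admissible source $\omega_f$, so $f$ has value at most $v$. If all $\omega_c$ equal $\omega_A$, there is a constant $K$, independent of $n$ and $f$, such that for all $g,h,Q$:*

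**(a)** $\operatorname{Var}g(f(x))\le K\,g^TN_fg$.

**(b)** *Each of $g(f(x))$ and $h(f(x))$ is within squared $L^2$ distance $K\Lambda_Q(\omega_f)(g,h)$ of an affine function of $G(x_1),\dots,G(x_n)$.*

*Proof.* View the bilinear forms of each source as operators on $L^2(\mu)$, and put $M=I-N$. Admissibility says that the operator of $\nu_Q$ is $M+N^{1/2}UN^{1/2}$ for some $U$ with $\|U\|\le\rho$.

For $S\subseteq[n]$, let $J_S$ act as $N^{1/2}$ on the coordinates in $S$ and as $M^{1/2}$ on the others. Let $U_S$ act as $U$ on $S$ and as the identity elsewhere. Then $\sum_SJ_S^2=I$, and the operator of the product beliefs is $\sum_SJ_SU_SJ_S$.

Put $u(x)=\mathbb E[g(f(x))\mid x]$ and $\sigma_g^2=\mathbb E(g(f(x))-u(x))^2$. Define $w$ and $\sigma_h^2$ from $h$ in the same way. Define $N_f$ by
$$g^TN_fg=\mathbb E\,g(f(x))^2-\|J_\emptyset u\|^2=\sigma_g^2+\sum_{S\ne\emptyset}\|J_Su\|^2.$$
This gives a source with $\Lambda_Q(\omega_f)(g,h)=\rho\sigma_g^2+\rho\sigma_h^2+\Phi(u,w)$, where
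$$\Phi(u,w)=\sum_{S\neq\emptyset}\Big(\rho\|J_Su\|^2+\rho\|J_Sw\|^2-2\langle J_Su,U_SJ_Sw\rangle\Big).$$
The term for $S$ is at least $(\rho-\rho^{|S|})(\|J_Su\|^2+\|J_Sw\|^2)$. This proves admissibility.

Now let all sources equal $\omega_A$. Take an orthonormal eigenbasis of $N$ containing $\mathbf 1$. By (ii), the other eigenvalues are at least some $\gamma>0$. The *degree* of a product of basis functions is its number of nonconstant factors. Regard the eigenvalues of the factors as success probabilities of independent trials. Then $J_S^2$ multiplies the product by the probability that $S$ is the set of successes. Hence
$$\sum_{|S|\ge k}\|J_Su\|^2\ge\gamma^k\|u^{\ge k}\|^2,$$
where $u^{\ge k}$ is the part of degree at least $k$. The case $k=1$ gives (a).

Abbreviate $\Lambda_Q(\omega_f)(g,h)$ by $\Lambda$. The case $k=2$ gives $\|u^{\ge2}\|^2+\|w^{\ge2}\|^2=O(\Lambda)$. Since $\Phi$ is positive semidefinite and $\Phi(u,w)\le2(\|u\|^2+\|w\|^2)$, we get $\Phi(u^{\le1},w^{\le1})=O(\Lambda)$.

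Write the degree-one parts as $\sum_cu_c(x_c)$ and $\sum_cw_c(x_c)$. Since $N\mathbf 1=0$,
$$\Phi(u^{\le1},w^{\le1})=\sum_c\Lambda_Q(\omega_A)(u_c,w_c).$$
Project each $(u_c,w_c)$ onto the kernel of the fixed form $\Lambda_Q(\omega_A)$. The errors have mean zero, so they are orthogonal for different $c$, and their squared norms sum to $O(\Lambda)$. By (i), the projections are linear functions of $G(x_c)$. Together with $\sigma_g^2+\sigma_h^2=O(\Lambda)$, this proves (b). □

**Nearly Optimal Labelings.** An *operation* is a map $X^j\to X'$ between finite subsets of real vector spaces that is the restriction of an affine map. Its *diagonal* is the map obtained by making all arguments equal.

An *optimal law* on $X_A$ is the law of $G$ under an optimal source supported on $A$. Call an operation $\alpha:X_A^j\to X_{A'}$ *good* if it sends $\pi^{\otimes j}$ to an optimal law for every optimal law $\pi$ on $X_A$. By Lemma 6, good operations are nonconstant. If $\alpha$ and $\beta$ are good and composable, then $\beta(\alpha,\dots,\alpha)$, with disjoint arguments, is good.

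**Lemma 8.** *For every component $A$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If a randomized map $f$ on a power of $\omega_A$ has value at least $v-\delta$, then*
$$\Pr\big[G(f(x))=\alpha(G(x_{c_1}),\dots,G(x_{c_j}))\big]\ge1-\varepsilon$$
*for some good operation $\alpha$ and distinct coordinates $c_1,\dots,c_j$, with $j<|D|$.*

*Proof.* Take any sequence of maps $f$ whose values tend to $v$. It suffices to prove the conclusion, with probability tending to $1$, along a subsequence. We may assume that $\omega_f$ converges. The limit is optimal. By Lemma 7(a), applied to indicators of components, it is supported on a single component $A'$.

By Lemma 7(b), applied to tight pairs,
$$G(f(x))=y+\sum_cY_c(x_c)+o(1)\qquad\text{in }L^2,$$
where $y$ is constant and $Y_c$ is a mean-zero affine function of $G(x_c)$. Set $x_c$ to $a$ and to $a'$ while keeping the other coordinates the same. Since $\omega_A$ has full support on $A$, this shows that $Y_c(a)-Y_c(a')$ is within $o(1)$ of the finite set $G(D)-G(D)$, uniformly in $c$.

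So each $Y_c$ is either uniformly $o(1)$ or has variance bounded away from zero. The variances have bounded sum. After renumbering and passing to a subsequence, the terms of the second kind are $Y_1,\dots,Y_j$, and they converge, as do $y$ and the covariance of the remaining sum.

By the Lindeberg central limit theorem, the remaining sum tends to a Gaussian independent of $x_1,\dots,x_j$. The limit law of the total is supported on the finite set $X_{A'}$, so this Gaussian has zero covariance. The limit of $y+Y_1+\dots+Y_j$ is therefore an operation $\alpha$ with values in $X_{A'}$. It takes at least $j+1$ values, so $j<|D|$. Two variables with values in $G(D)$ at $L^2$ distance $o(1)$ agree with probability $1-o(1)$.

It remains to show that $\alpha$ is good. Let $\omega$ be optimal and supported on $A$. Restricting (2) to $A$ writes $\omega_A$ as a mixture of admissible sources in which $\omega$ has some weight $\epsilon'>0$. Expand the first $j$ coordinates accordingly. Every term has value at most $v$, by Lemma 7.

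Hence the term with $\omega$ in all $j$ coordinates, which has fixed weight $(\epsilon')^j$, has value $v-o(1)$. Under this term, too, $G\circ f$ and $\alpha$ agree with probability $1-o(1)$. Any limit point of the corresponding sources $\omega_f$ is optimal, and has the required law of $G$. □

**Selecting One Coordinate.** A good operation may have several essential arguments, for instance when $\mathcal M$ consists of two independent parts. The next lemma selects one argument consistently. Call a map from a finite set to itself *live* if none of its powers is constant.

**Lemma 9.** **(a)** *The diagonal of a good operation $X_A^j\to X_A$ is live.*

**(b)** *Let $X$ be a finite subset of a real vector space. To each operation $\alpha:X^n\to X$ with live diagonal one can assign an argument $p(\alpha)\in[n]$, compatibly with permuting the arguments, as follows. If $\alpha$ and $\tilde\alpha$ agree whenever arguments $a$ and $b$ are equal, then $p(\alpha)=p(\tilde\alpha)$ or both lie in $\{a,b\}$.*

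*Proof.* In (a), write $X=X_A$. In both parts we may assume that $X$ contains $0$ and spans the space. An operation then has the form $y_0+\sum_cL_cy_c$ with linear maps $L_c$.

(a) Each $L_c$ maps the finite spanning set $X-X$ into itself. So the $L_c$ generate a finite semigroup. The $k$-fold iterate of the operation is good, hence nonconstant, and its linear parts are the products of $k$ of the $L_c$. Thus there are nonzero products of every length.

In a long nonzero product two prefixes coincide, say $L=LL'\ne0$. Some power $F$ of $L'$ is idempotent, and $F\neq0$ because $L=LF$. Being idempotent, $F$ is a linear part of the $k$-fold iterate for arbitrarily large $k$.

Suppose the diagonal is not live. For large $k$, the linear parts of the iterate then sum to zero. Insert $y$ in the argument belonging to $F$, and $y'$ in all others. This gives $y_1+F(y-y')\in X$ for a fixed $y_1$ and all $y,y'\in X$. Applying $F$, we see that $FX$ contains a translate of $FX-FX$. But $FX$ has positive diameter and $FX-FX$ has twice that diameter, a contradiction.

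(b) Let $d$ be the diagonal, and take the least $k\ge1$ such that $d^k$ is idempotent. The set $X'=d^k(X)$ has at least two points. The restriction $\alpha'$ of $d^{2k-1}\circ\alpha$ to $(X')^n$ is an operation into $X'$ whose diagonal is the identity.

Let $\mathcal B$ be the set of linear maps $E$ on the span of $X'-X'$ such that $y'+E(y-y')\in X'$ for all $y,y'\in X'$. This set is finite, and it is closed under products and under $E\mapsto I-E$. The linear parts $L'_c$ of $\alpha'$ belong to $\mathcal B$ and sum to $I$.

We show that $\mathcal B$ consists of commuting projections.

- A nilpotent $E\in\mathcal B$ is zero, since $I-E$ is unipotent and has finite order.
- If $\lambda$ is an eigenvalue of $E\in\mathcal B$, then each of $\lambda$, $1-\lambda$, $1-\lambda^2$ has modulus $0$ or $1$, by finiteness. For $\lambda\notin\{0,1\}$ this forces $\lambda=e^{\pm i\pi/3}$, but then $|1-\lambda^2|=\sqrt3$. So $E(I-E)$ is nilpotent, hence zero.
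- For $E,F\in\mathcal B$, both $EF(I-E)$ and $(I-E)FE$ square to zero. So both vanish, and $EF=EFE=FE$.

Fix a common eigenvector $\xi$ of $\mathcal B$, depending only on $X'$. Exactly one $c$ has $L'_c\xi=\xi$. Let $p(\alpha)$ be this $c$. Two operations as in the statement have the same diagonal, and the same $L'_c$ for $c\notin\{a,b\}$. This proves the claim. □

**From Products to Slices.** Product beliefs are not concentrated on a single orbit of arcs, whereas slices are. The following lemma connects them. It is a simple two-function version of the invariance principle of Braverman et al. [4].

**Lemma 10.** *Let $\kappa$ be a positive distribution on $A^2$. For a sequence of $n\to\infty$, let $V_n\subseteq A^n$ be the set of words with prescribed letter counts. Let $T_n,T'_n$ be $S_n$-invariant distributions on $V_n^2$. Suppose that under both, for each fixed $k$, the first $k$ pairs $(x_c,y_c)$ converge in law to $\kappa^{\otimes k}$. Then their conditional expectation operators on $L^2(V_n)$ satisfy $\|T_n-T_n'\|\to0$.*

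*Proof.* Fix $m$. The operator $R=T_n-T_n'$ commutes with $S_n$, so the top eigenspace of $R^*R$ contains some $S^\lambda$. It suffices to bound $\|Rw\|/\|w\|$ for one nonzero $w$ in this module.

If $\lambda_2<m$, choose $w$ invariant under permutations of the last $\lambda_1$ positions. Then $w$ and $Rw$ depend only on the first $m|A|$ coordinates. Convergence of these coordinates gives $\|Rw\|=o(1)\|w\|$.

If $\lambda_2\ge m$, choose $w$ negated by $(1\,2),\dots,(2m-1\ \,2m)$. Then $w$ vanishes outside the set $W$ of words $y$ with $y_{2i-1}\ne y_{2i}$ for all $i\le m$. By invariance, $\Pr[y\in W\mid x]$ depends only on $x_1,\dots,x_{2m}$. It is therefore at most $\zeta^m+o(1)$, where $\zeta<1$ depends only on $\kappa$. By Cauchy–Schwarz, $\|T_nw\|^2\le(\zeta^m+o(1))\|w\|^2$, and likewise for $T'_n$.

So $\limsup\|R\|\le2\zeta^{m/2}$ for every $m$. □

*Proof of Prop. 4.* Write $A\to A'$ if there is a good operation from a power of $X_A$ to $X_{A'}$. This is a preorder on finitely many components. Choose $A$ such that $A\to A'$ implies $A'\to A$.

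For each such $A'$, fix a good operation $\beta$ back to $X_A$, and let $d_{A'}$ be its diagonal. If $\alpha:X_A^j\to X_{A'}$ is good, then $d_{A'}\circ\alpha$ has the same diagonal as $\beta(\alpha,\dots,\alpha)$. By Lemma 9(a), this diagonal is live.

Let $\mu$ be the marginal of $\omega_A$, and put $\varepsilon=\frac15(\min_{a\in A}\mu(a))^{2|D|+2}$. Take $\delta<v-v(0)$ as in Lemma 8. Obtain $\kappa_Q$ from the $Q$-beliefs of $\omega_A$ by independently resampling each end from $\mu$ with probability $\eta>0$. Choose $\eta$ so small that $\eta|D|\le\varepsilon/2$ and that $(\mu,\kappa)$ has value at least $v-\delta/2$.

Beliefs on $A$ form a rational polytope. So there are slices $B$, with $n\to\infty$, whose defining beliefs tend to $(\mu,\kappa)$. They are eventually loop-free, since $|A|\ge2$ and every $\kappa_Q$ is positive. The labeling $x\mapsto x_1$ shows that their optimum is at least $v-\delta/2-o(1)$.

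Define a random map $\Pi$ from $A^n$ to the vertices of $B$. It resamples each coordinate from $\mu$ with probability $\eta$, and then moves to a uniformly random nearest vertex in Hamming distance. For $x\sim\mu^{\otimes n}$, the vertex $\Pi x$ is uniform. The second stage changes $o(n)$ coordinates in expectation, and hence any given coordinate with probability $o(1)$.

Lemma 10 thus applies to the uniform distribution on $Q$-arcs and to the law of $(\Pi x,\Pi y)$ under the $n$-th power of $\omega_A$. Applied to indicators of labels, it shows that the value of $f\circ\Pi$ differs from the score of $f$ by $o(1)$, uniformly over labelings $f$ of $B$.

Now fix $n$ large, and let $f$ be optimal. Then $f\circ\Pi$ has value at least $v-\delta$. By Lemma 8 and the choice of $\eta$, there is a good operation $\alpha_f:X_A^n\to X_{A'}$, with fewer than $|D|$ essential arguments, such that
$$G(f(x))=\alpha_f(G(x_1),\dots,G(x_n))\tag{3}$$
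for all but a $2\varepsilon$ fraction of the vertices of $B$.

For large $n$, every pattern on at most $2|D|+2$ coordinates occurs in more than a $4\varepsilon$ fraction of the vertices. So each such pattern occurs at a vertex where two given instances of (3) both hold. This has two consequences. First, $\alpha_f$ is unique, and so is $A'$. Second, if optimal labelings $f,f'$ agree on $\{x_a=x_b\}$, then $\alpha_f$ and $\alpha_{f'}$ agree whenever arguments $a$ and $b$ are equal. In particular, they have the same $A'$.

Put $p(f)=p(d_{A'}\circ\alpha_f)$. Lemma 9(b) gives (a) and (b).

Finally, take the network on $k$ vertices in which every ordered pair of distinct vertices is a $Q$-arc for every $Q$. Its labelings give beliefs within $O(1/k)$ of product beliefs, which are $0$-admissible. For large $k$, its optimum is below $v-\delta$, and hence below that of $B$. □

## 5 HIDING A FORMULA IN A SINGLE ORBIT

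We prove Prop. 5 in three steps. We build a hard constraint satisfaction problem (CSP) with boundedly many orbits, turn it into a frame system, and merge the orbits.

**A CSP with Few Orbits.** An automorphism of a CSP instance permutes variables and constraints, and may relabel values, so that satisfying tuples go to satisfying tuples.

We store $\psi$ in the right-hand side of a parity system, in the spirit of Cai, Fürer and Immerman [6]. Cohomology classes have been used in a related way to construct many vertex-transitive graphs [8]. The algebraic phenomenon behind our construction, large socles of Frobenius powers, is known in commutative algebra [13]. We verify what we need directly.

**Lemma 11.** *A polynomial-time algorithm turns $\psi$ into a CSP instance that is satisfiable if and only if $\psi$ is, together with generators of a group of its automorphisms. The domain sizes, the arities, and the numbers of orbits on variables and constraints are bounded by absolute constants.*

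*Proof.* Encode $\psi$, with padding, as bits $w_0,\dots,w_{q-1}$, where $q\ge4$ is a power of two.

*Storing the input.* Identify binary arrays on the torus $\mathbb Z_q^4$ with the group ring
$$\mathbb F_2[x,y,u,v]/(x^q,y^q,u^q,v^q).$$
The four unit translations are the multiplications by $1+x$, $1+y$, $1+u$ and $1+v$. For $0\le j\le i<q$, put
$$m_{ij}=x^{i-j}y^{q-1-j}u^{q-1-i+j}v^j,\qquad r=xy+uv,\qquad b=\sum_iw_i\,m_{i0}.$$
Modulo $r$, the monomials $m_{i0},\dots,m_{ii}$ are equal. Their common class is annihilated by all four variables:

- $y\,m_{i0}=0$ and $u\,m_{ii}=0$.
- For $i<q-1$, we have $x\,m_{i0}=u\,m_{i+1,0}$ and $v\,m_{i0}=y\,m_{i+1,1}$. Both vanish modulo $r$ by the first item.
- For $i=q-1$, we have $x\,m_{i0}=0$ and $v\,m_{ii}=0$.

Hence every translation fixes $b$ modulo $r$.

Let $\lambda_i$ be the linear functional that sums the coefficients of $m_{i0},\dots,m_{ii}$. For any monomial $m$, this list contains $mxy$ if and only if it contains $muv$. So $\lambda_i$ vanishes on multiples of $r$, while $\lambda_i(b)=w_i$. Thus $\lambda_i$ recovers $w_i$ from any translate of any array $b+rz$.

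Introduce binary variables $e(s),z(s)$ for $s\in\mathbb Z_q^4$, and impose $e=b+rz$. This is one constraint of bounded arity at each site $s$.

*Choosing an origin.* We represent subsets of cyclic groups by binary variables. A set $A\subseteq\mathbb Z_k$, with $k$ even, can be forced to be nonempty as follows. Add bits $h(i)$ with $h(i+k/2)\ne h(i)$, and require $h(i+1)=h(i)$ unless $i$ or $i+k/2$ lies in $A$. These constraints exclude the empty set and allow every singleton.

Introduce nonempty sets $A_1,\dots,A_4\subseteq\mathbb Z_q$, each required to be disjoint from its translate by $q/2$, and a further set $A_5\subseteq\mathbb Z_q$. At each site $s$, forbid that exactly four of the five statements
$$s_1\in A_1,\quad\dots,\quad s_4\in A_4,\quad s_1+s_2+s_3+s_4\in A_5$$
hold. For distinct $i,j\le4$, this makes $A_i$ invariant under every difference of two elements of $A_j$. Every nonzero subgroup of $\mathbb Z_q$ contains $q/2$, so $A_1,\dots,A_4$ are singletons. Conversely, any four singletons are feasible, with $A_5$ their sum. They mark a unique site, the *origin*.

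*Running a machine.* Fix a nondeterministic Turing machine whose tape is the torus. It starts at the origin on the array $e$, and marks the coordinate hyperplanes through the origin. It can then traverse the torus as a linear tape of length $q^4$, with a constant number of work tracks.

The machine computes the $\lambda_i$, guesses an assignment, and accepts if this satisfies the decoded formula. The coefficient of $x^{k_1}y^{k_2}u^{k_3}v^{k_4}$ in $e$ is $\sum_se(s)\prod_l\binom{s_l}{k_l}$ modulo $2$, so the tape suffices and the time is polynomial. After accepting, the machine idles. Let $q'$ be an even polynomial bound exceeding its running time.

Introduce a Cook–Levin tableau indexed by $\mathbb Z_q^4\times\mathbb Z_{q'}$. A cell records its tape symbol and, if it holds the head, the state and the chosen next move. Introduce a nonempty set $A_6\subseteq\mathbb Z_{q'}$ of starting times. At each time in $A_6$, require the initial configuration, and require any head at the preceding time to be accepting. At every other time, require the configuration to follow from the preceding one. These are constraints of bounded arity, one for each cell.

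An accepting run gives a solution with $A_6=\{0\}$. Conversely, any solution contains an accepting run between two cyclically consecutive starting times. The machine decodes $\psi$ wherever the origin lies. So the instance is satisfiable if and only if $\psi$ is.

*Symmetry.* For each unit translation $g$, solve the linear system $gb=b+rz_g$ for $z_g$. Map $z$ to $gz+z_g$, and translate all other variables along with the torus. The array $e+b+rz$ of violated parity constraints is then translated by $g$. All other constraints are translation invariant. So this is an automorphism, as is the shift in time. These five automorphisms generate a group with boundedly many orbits. □

**From Constraints to Frames.** For a finite set $S$, the *full system on $S$* has point set $[n]^S$. It has one frame for each $\sigma\in(S_n)^S$, whose $j$-th entry is $(\sigma_s(j))_{s\in S}$. Part (a) below is a form of the theorem of Greenwell and Lovász [10], with the spectral proof of [1]; see also [9].

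**Lemma 12.** *Let $n\ge3$.* **(a)** *If $F:[n]^S\to\{0,1\}$ sums to $1$ on every frame, then $F$ is the indicator of $\{y:y_s=c\}$ for some $s$ and $c$.* **(b)** *Every pointer of the full system is $\sigma\mapsto\sigma_s^{-1}(c)$ for some $s$ and $c$.*

*Proof.* (a) Let $T$ be the random walk on the complete graph with $n$ vertices, and put $F_0=F-1/n$. Averaging over the frames with a given first entry yields $F_0+(n-1)T^{\otimes S}F_0=0$. The eigenvalues of $T$ are $1$ and $-1/(n-1)$. Since $n\ge3$, it follows that $F_0$ is a sum of functions of single coordinates. As $F$ takes two values, only one summand is nonconstant. The claim follows.

(b) Define $F(y)=1$ if a frame containing $y$ points to the position of $y$, and $F(y)=0$ otherwise. This does not depend on the frame. Indeed, after reordering, two such frames have $y$ in the same position $j$. They are then connected by transposing two positions other than $j$ in one $\sigma_s$ at a time. No such change affects whether the pointer is $j$. Now apply (a). □

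The next construction is the standard long-code reduction, as used for example in [2].

**Lemma 13.** *For fixed $n\ge4$, Prop. 5 holds with "transitive on the frames" replaced by "having boundedly many orbits on the frames". Moreover, the frames are connected under the neighbor relation.*

*Proof.* Start from Lemma 11. For each variable take the full system on its domain. For each constraint take the full system on its set of satisfying tuples. If a variable is the $i$-th argument of a constraint, identify its point $y$ with the point $(y_{s_i})_s$ of the constraint. Also identify, for each $j\in[n]$, the constant points with value $j$ in all these systems.

Each full system is connected and all share a frame, so the result is connected. The automorphisms act on it with boundedly many orbits of frames.

A solution of the CSP selects an element $s$ of every domain and every set of satisfying tuples. Giving each point $y$ the color $y_s$ defines a coloring.

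Conversely, by Lemma 12(b), a pointer selects a pair $(d,c)$ for each variable and a pair $(s,c')$ for each constraint. If the variable is the $i$-th argument, the identified frames give $\sigma_d^{-1}(c)=\sigma_{s_i}^{-1}(c')$ for all $\sigma$. Hence $s_i=d$, and the selected values solve the CSP. □

**Merging the Orbits.** It remains to pass from boundedly many orbits to one.

*Proof of Prop. 5.* Let $\mathcal F_0$ and $\Gamma_0$ come from Lemma 13. Call the $t$ orbits of frames *types*. Reordering the entries of frames permutes the types.

Let $\mathcal F$ consist of all $4t\times n$ arrays whose rows are frames of $\mathcal F_0$, with each type occurring exactly four times. Regard an array as the $n$-tuple of its columns. Then $\mathcal F$ is a frame system, and it has polynomial size because $t$ is bounded. Permuting the rows and applying $\Gamma_0$ to each row separately gives a group that is transitive on $\mathcal F$. A coloring of $\mathcal F_0$ gives one of $\mathcal F$: color each column by its first entry.

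Now let $p$ be a pointer of $\mathcal F$. We construct a pointer of $\mathcal F_0$.

*Leaders.* A *block* of an array $E$ is a set of $t$ rows, one of each type. Applying $\tau\in S_n$ only to the rows of a block $K$ gives another array $E^{K,\tau}$ in $\mathcal F$.

Partition $E$ into four blocks and permute them independently. This pulls $p$ back to a pointer of a full system. By Lemma 12(b), one of the blocks is *dominant*, meaning that $p(E^{K,\tau})=\tau^{-1}(p(E))$ for all $\tau$. For the other three, $p(E^{K,\tau})$ does not depend on $\tau$.

The blocks of $E$ are indexed by $[4]^t$, and every partition contains exactly one dominant block. By Lemma 12(a), the dominant blocks are exactly those containing one particular row. We call this row the *leader* of $E$.

*Steps.* A *step* replaces $E$ by an $ab$-neighbor $E'$, either by changing one row or by changing two rows so that they exchange their distinct types. We make two claims.

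**(1)** *A step that does not change the leading row $\ell$ preserves the leader and the pointer.* Let $K\ni\ell$ be a block avoiding the changed rows. The arrays $E^{K,\tau}$ and $E'^{K,\tau}$ are $ab$-neighbors. So $p(E'^{K,\tau})=\tau^{-1}(p(E))$ whenever the right side lies outside $\{a,b\}$. There are at least two such values because $n\ge4$. Hence $K$ is dominant in $E'$, and $p(E')=p(E)$. There are two choices of $K$ that meet only in $\ell$, so $\ell$ leads $E'$.

**(2)** *Every step preserves the leader.* Suppose the leader $\ell$ is changed. Applying (1) to the reverse step shows that the leader of $E'$ is a changed row. Suppose it is a second changed row $h$.

Take a third row $k$ with the same type as $\ell$ in $E$. It is a $\Gamma_0$-image of row $\ell$, so it has an $ab$-neighbor of the type that $\ell$ has in $E'$. Obtain $E''$ from $E$ by replacing row $k$ with this neighbor and changing row $h$ as in $E'$. The step from $E$ to $E''$ avoids $\ell$, and the step from $E'$ to $E''$ avoids $h$. By (1), both $\ell$ and $h$ lead $E''$, a contradiction.

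*Following the leader.* Start from an array $E_0$ in which rows of the same type are equal. Let $\ell$ be its leader, holding the frame $e_0$. Let $\ell'$ be another row holding $e_0$, and let $H,H'$ be disjoint blocks avoiding $\ell$ and $\ell'$.

A walk through neighbors in $\mathcal F_0$, starting at $e_0$, can be *lifted using $H$*. Move row $\ell$ along the walk. Whenever its type changes, take a row of $H$ with the new type, and replace it by a neighbor of the old type, using the same two columns. Such a row always exists, because $H\cup\{\ell\}$ always contains every type. By (2), $\ell$ remains the leader.

Define $p_0(e)$ as the pointer at the end of a lifted walk to $e$. To see that it is well defined, compare any lifted walk to $e$ using $H$ with any lifted walk to $e$ using $H'$. After the first, replay the second with $\ell'$ in place of $\ell$. After the second, replay the first with $\ell'$ in place of $\ell$. Both procedures end in the same array. By (1), neither replay changes the pointer. So all lifted walks to $e$ give the same value.

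Extending a lifted walk by one step shows that $p_0$ satisfies the neighbor condition of Def. 3.

For the other condition it suffices to treat a transposition $\tau$. Let $E$ be the end of a walk to $e$ lifted using $H$, and choose a block $K$ with $\ell\in K\subseteq H\cup\{\ell\}$. The transposition fixes some types and exchanges the others in pairs. So $E^{K,\tau}$ is reached from $E$ by steps on disjoint sets of rows. Perform the step containing $\ell$ first. It extends the lifted walk to $e\tau$, and by (1) the remaining steps preserve the pointer. Since $K$ is dominant,
$$p_0(e\tau)=p(E^{K,\tau})=\tau^{-1}(p_0(e)).$$
Thus $p_0$ is a pointer of $\mathcal F_0$, and $\psi$ is satisfiable. □

## 6 ILLUSTRATION

We apply Thm. 2 to models with one supervariable and one superfactor, with two questions in mind. **(Q1)** What does the criterion look like? **(Q2)** How does it differ from a classification of potentials?

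For **(Q1)**, beliefs are normalized circulations on the labels, so their extreme points are uniform distributions on directed cycles. The easy case therefore occurs exactly when some loop is a cycle of maximum mean weight in the table $\varphi$. For example, let $H$ be any loopless digraph with at least one arc. Finding a vertex map that sends as many arcs as possible to arcs of $H$ is NP-hard on digraphs that are vertex- and arc-transitive.

The gap need not be visible in simple gadgets. Take three labels with $\varphi(0,1)=\varphi(1,0)=1$, $\varphi(2,2)=0.99$, and all other entries zero. On every complete graph with at least three vertices, the constant labeling $2$ is optimal. The family is nevertheless NP-hard.

For **(Q2)**, consider the running example of [15], an Ising model with total unary weight $w_P$ and total coupling $w_Q$. The two constant labelings have values $0$ and $w_P+w_Q$, and the cycle of length two has value $w_P/2$. So the hard case occurs exactly when
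$$0<w_P<-2w_Q.$$
If $w_Q<0$ and $w_P\ge-2w_Q$, the lifted LP solves every member of the family. Yet the same two potentials encode the independent set problem when their weights may be chosen freely. The boundary in Thm. 2 depends on the weights of the lifted model, and not only on its potentials.

## 7 CONCLUSIONS

We have classified exact MAP inference on the family of every fixed lifted pairwise MRF with finite label sets and finite rational potentials. Either the lifted LP has an integral optimum that solves the whole family, or the family is NP-hard, even when its symmetries are given. Unless P = NP, a polynomial-time guarantee for lifted branch-and-bound must therefore use more about a ground model than its orbit quotient, whenever that quotient has no integral LP optimum.

Our proof does not cover factors of higher arity or hard constraints. It also gives no constant approximation gap. Whether the same boundary governs these settings is a natural next question.
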